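# A SHORT PROOF OF A CORRECTED CANCELLATION THEOREM FOR PRIMAL-DUAL RESAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cancellation theorem of Chu, Hunter, and Pasupathy asserts that resampled and standardized primal, dual, and optimal values of a convex stochastic program share a distribution-free weak limit. We show that the printed statement is false, and we give a short proof of all four of its conclusions under conditions on which the original argument relies. The conditions are a positive variance and a remainder that is negligible uniformly over sample sizes. The dual and optimal values also need a square-integrable Lipschitz constant and a unique, well-separated minimizer. The optimal value further needs a bounded feasible set, unless the resampling functional ignores short batches. None of these conditions can simply be deleted. The proof uses one elementary comparison inequality to replace the error field by a random walk in $\mathbb R^q$. It uses no empirical process theory, delta method, or strong duality.

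**Keywords.** cancellation; self-normalization; batching; sample average approximation; contraction inequality.

## 1. Introduction

Suppose an objective value, a Lagrangian dual value, or the optimal value of a convex stochastic program is estimated from $n$ observations. Chu, Hunter, and Pasupathy [3, Theorem 5.1] divide the estimation error by a functional of estimates formed from batches of the data. They assert that the ratio converges to a functional of Brownian motion in which no unknown parameter appears.

We give a simpler proof of this result. The printed statement omits several hypotheses and is false without them. We therefore prove it with those hypotheses restored, for the whole class of resampling functionals and for general asymptotically linear estimators. Section 3 lists every addition.

1.1. **Perspective.** Cancellation is due to Schruben [13] and Glynn and Iglehart [5], and it is known in statistics as self-normalization [14]. It follows at once for any estimator that stays uniformly close to a scalar random walk. The work lies in showing that *minimized* values stay close to one.

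The argument in [3] follows the classical approach to optimal values [15, 16]. It combines a central limit theorem in a space of continuous functions [1], strong duality, Hadamard directional differentiability of a minimax value, and an infinite-dimensional delta theorem. The recent treatments of Meitz and Shapiro [10] and Nguyen et al. [11] also start from a weak limit for the whole error field. To handle all batches together along this route, one adds a sequential empirical process theorem [17, Section 2.12] and a sequential delta method, such as that of Volgushev and Shao [18], which treats short batches through a separate condition.

1.2. **Comparison with a random walk.** When the minimizer is unique, the limit of the whole field is not needed. It is enough to bound how much a batch can gain by moving away from that minimizer. We show that the expected largest gain can only increase when each Lipschitz error is replaced by a suitable *linear* error. What remains is an estimate for a random walk in $\mathbb R^q$.

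The comparison, Lemma 4.1, is a version for mean-zero random functions of Maurer's vector-contraction inequality [8], which extends the contraction principle in Ledoux and Talagrand [7]. Replacing one summand at a time is the method of Meir and Zhang [9] and of [8]. We prove the lemma directly, without symmetrization. The use of convexity to confine a minimization to a ball is taken from Hjort and Pollard [6]. To the best of our knowledge, the application of contraction to this theorem is new.

1.3. **Paper organization.** Section 2 describes the problem and Section 3 summarizes the results. Section 4 contains the assumptions and the comparison inequality, and Section 5 the theorem. Section 6 gives the counterexamples, on which the proof does not depend. Section 7 concludes.

## 2. Problem setting

2.1. **The true and sample-path problems.** Let $f_0,\dots,f_r$ be convex functions that are finite on a convex domain $\mathcal D\subseteq\mathbb R^q$. Let $\mathcal X:=\{x\in\mathcal D: f_i(x)\le0,\ i=1,\dots,r\}$ be nonempty and closed. Write $L(x,y):=f_0(x)+\sum_{i=1}^r y_if_i(x)$ and
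$$p^*:=\inf_{x\in\mathcal X}f_0(x),\qquad g(y):=\inf_{x\in\mathcal D}L(x,y).$$
The primal solution set is $\mathcal X^*$, and the dual feasible set is $\mathcal Y:=\{y\ge0:g(y)>-\infty\}$. Substituting an estimator $F_{0,n}$ for $f_0$ defines $p_n^*$, $G_n$, and $\mathcal Y_n$.

2.2. **Linearly interpolated estimators.** Let $\Delta:=\{(s,t):0\le s\le t\le1\}$. Let $t\mapsto F_{0,n}(x,0,t)$ be the polygon that starts at $0$ and takes the value $(k/n)F_{0,k}(x)$ at $t=k/n$. Put
$$F_{0,n}(x,s,t):=F_{0,n}(x,0,t)-F_{0,n}(x,0,s),\qquad p_n^*(s,t):=\inf_{x\in\mathcal X}F_{0,n}(x,s,t).$$
The process $G_n(y,s,t)$ is built from $G_1(y),\dots,G_n(y)$ by the same interpolation and differencing.

The display in [3, Subsection 2.4] omits the weight $k/n$ and, read literally, is discontinuous in $t$. We use the standard polygon [2] to which that passage refers, and which its centering $tf_0(x)$ requires.

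The lines $ns\in\mathbb Z$ and $nt\in\mathbb Z$ cut $\Delta$ into polygons, on each of which $p_n^*$ is an infimum of affine functions. Such an infimum is continuous on any convex polygon where it is finite [12, Theorem 10.2]. Hence $p_n^*(\cdot,\cdot)\in C(\Delta)$ whenever it is finite.

## 3. Summary of main results and contributions

Theorem 5.1 establishes the four limits of [3, Theorem 5.1]: (1) the resampled limit, and the standardized limits for (2) a primal candidate, (3) a dual candidate, and (4) the optimal value. In the notation of Section 4, we add the following hypotheses to the printed ones.

| Added hypothesis | Parts | Role in the proof in [3] | Failure without it |
|---|---|---|---|
| Positive variance | 2–4 | Stated within the proof | The ratio can be $0/0$ |
| Unique, well-separated minimizer | 3, 4 | Uniqueness is assumed midway through Part 4, on which Part 3 is modeled | Example 6.1 |
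| $\mathrm E[\kappa(\xi)^2]<\infty$ | 3, 4 | Required by the central limit theorem invoked; cf. [16, p. 164] | Example 6.2 |
| Remainder bound $B_n=o_p(\sqrt n)$ | 1–4 | At a fixed point, equivalent to the process limit asserted at the outset | Example 6.3 |
| Bounded $\mathcal X$ | 4 | Assumed "without loss of generality" | Example 6.4 |

We need less compactness than the argument in [3]. Part 3 holds on unbounded domains, and so does Part 4 if the resampling functional uses only batches containing at least a fixed fraction of the data (Corollary 5.1).

## 4. Preliminaries

4.1. **Notation and terminology.** The norm $\|\cdot\|$ is Euclidean, and $C(\Delta)$ carries the supremum norm. $W$ is standard Brownian motion and $\delta W(s,t):=W(t)-W(s)$. A *batch* is a possibly empty set of consecutive integers in $\{1,\dots,n\}$. Undefined ratios are set to zero. As in [3], suprema and infima of the estimators are taken to be measurable.

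Besides the continuous mapping theorem and Slutsky's lemma, the proof uses two textbook results.

- *Donsker's theorem* [2]. For iid real $X_j$ with mean zero and variance $\sigma^2<\infty$, the polygon through the points $(k/n,\,n^{-1/2}\sum_{j\le k}X_j)$ converges weakly to $\sigma W$ in $C[0,1]$.
- *Doob's inequality* [4]. A square-integrable martingale $M_1,\dots,M_n$ in $\mathbb R^q$ satisfies $\mathrm E\max_k\|M_k\|^2\le4\,\mathrm E\|M_n\|^2$.

4.2. **Standing assumptions.** The following are the assumptions of [3].

**Assumption 4.1** (True problem regularity). The problem is convex as in Subsection 2.1, and Slater's condition holds. The set $\mathcal X^*$ is nonempty and bounded, and $f_0,\dots,f_r$ are finite near it, so that it lies in the interior of $\mathcal D$.

**Assumption 4.2** (Sample-path function regularity). The estimator $F_{0,n}$ is built from iid copies $\xi_1,\dots,\xi_n$ of $\xi$, and the following hold.

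(a) For $x\in\mathcal D$,
$$F_{0,n}(x)=f_0(x)+n^{-1}\textstyle\sum_{j=1}^n\varepsilon(x,\xi_j)+b_n(x),$$
where $\mathrm E[\varepsilon(x,\xi)]=0$, $\sigma^2(x):=\mathrm{Var}(\varepsilon(x,\xi))<\infty$, and $\sup_{\mathcal D}|b_n|=o_p(n^{-1/2})$.

(b) Almost surely $\varepsilon(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz on $\mathcal D$, where $\mathrm E[\kappa(\xi)]<\infty$.

(c) Almost surely $F_{0,n}$ is convex.

For $A\subseteq\mathcal D$ and $(s,t)\in\Delta$, define
$$B_n(A):=\max_{k\le n}\sup_{x\in A}k|b_k(x)|,\qquad \lambda_j:=\int_0^1\mathbb I\{ns\le j-u\le nt\}\,du.$$
Then $S_n(x,s,t):=\sum_{j=1}^n\lambda_j\varepsilon(x,\xi_j)$ is the increment over $[ns,nt]$ of the interpolated partial sums of the $\varepsilon(x,\xi_j)$. Also $\sum_j\lambda_j=n(t-s)$, and
$$\big|nF_{0,n}(x,s,t)-n(t-s)f_0(x)-S_n(x,s,t)\big|\le2B_n(\{x\}).\tag{4.1}$$

The condition $B_n(A)=o_p(\sqrt n)$ is trivial for sample means. For $A=\{x\}$ it is equivalent to the weak convergence of $\sqrt n(F_{0,n}(x,0,t)-tf_0(x))$ in $C[0,1]$, with which the proof in [3] begins. Indeed, it implies that convergence by Donsker's theorem. Conversely, that convergence makes the rescaled remainder polygon tight, and the polygon tends to zero at each $t$ by (a). Parts 3 and 4 use the condition uniformly in $x$, as in (a).

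A minimizer $x^\circ$ of a convex function $\phi$ on a convex set $C$ is *well separated* if
$$\inf\{\phi(x):x\in C,\ \|x-x^\circ\|\ge\rho\}>\phi(x^\circ)\quad\text{for every }\rho>0.$$
A unique minimizer is well separated whenever, near $x^\circ$, the set $C$ is closed and $\phi$ is continuous: use compactness on small spheres and convexity beyond them. By Assumption 4.1 this covers every unique primal solution. It also covers a unique minimizer of $L(\cdot,y)$ in the interior of $\mathcal D$, or in the compact and continuous setting of the proof in [3].

4.3. **A comparison inequality.** Choose the origin so that $0\in\mathcal D$. Let $w_1,w_2,\dots$ be iid centered Gaussian vectors in $\mathbb R^q$ with covariance $2\pi\mathbb I_q$, independent of the data. This scaling gives $\mathrm E\langle w_j,v\rangle^+=\|v\|$ for all $v$. Put
$$e_j(x):=\varepsilon(0,\xi_j)-\varepsilon(x,\xi_j),\qquad\kappa_j:=\kappa(\xi_j),\qquad Z_I:=\sum_{j\in I}\kappa_jw_j.$$

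**Lemma 4.1** (Comparison). *Suppose Assumption 4.2 holds. Let $\Theta$ be a nonempty deterministic set of pairs $(I,x)$ with $I\subseteq\{1,\dots,n\}$ and $x\in\mathcal D$. For any deterministic $a\colon\Theta\to\mathbb R$,*
$$\mathrm E\sup_{\Theta}\Big\{a(I,x)+\sum_{j\in I}e_j(x)\Big\}\le\mathrm E\sup_{\Theta}\big\{a(I,x)+\langle Z_I,x\rangle\big\}.$$

*Proof.* By continuity, both suprema may be taken over a countable dense set of the triples $(I,x,a(I,x))$. By monotone convergence we may then assume that $\Theta$ is finite.

For $\theta=(I,x)$ let $u_j(\theta):=x\,\mathbb I\{j\in I\}$. Since $e_j(0)=0$, the two random sums are $\sum_{j=1}^ne_j(u_j(\theta))$ and $\sum_{j=1}^n\kappa_j\langle w_j,u_j(\theta)\rangle$. We exchange their terms one at a time.

To exchange term $j$, condition on $(\xi_i,w_i)$ for all $i\ne j$, and let $A(\theta)$ be $a(\theta)$ plus the other $n-1$ terms. Let $\theta_0$ maximize $A$, and put $v(\theta):=u_j(\theta)-u_j(\theta_0)$. Write $\mathrm E_w$ for expectation over $w_j$ alone. For every $\theta$,
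$$\begin{aligned}A(\theta)+e_j(u_j(\theta))-e_j(u_j(\theta_0))&\le A(\theta)+\kappa_j\|v(\theta)\|\\&=\mathrm E_w\big[A(\theta)+\kappa_j\langle w_j,v(\theta)\rangle^+\big]\\&\le\mathrm E_w\max_{\theta'}\big\{A(\theta')+\kappa_j\langle w_j,v(\theta')\rangle\big\}.\end{aligned}$$
For the last step, take $\theta'=\theta$ if the inner product is positive and $\theta'=\theta_0$ otherwise. Now maximize over $\theta$ and take expectations. The subtracted terms $e_j(u_j(\theta_0))$ and $\kappa_j\langle w_j,u_j(\theta_0)\rangle$ have mean zero, so the exchange does not decrease the expected maximum. □

Write $Z_k:=Z_{\{1,\dots,k\}}$, and suppose $\nu^2:=\mathrm E\|Z_1\|^2=2\pi q\,\mathrm E[\kappa(\xi)^2]$ is finite. The sums $Z_k$ form a martingale, and the averages $Z_k/k$ form a martingale in reversed time. Doob's inequality therefore gives
$$\mathrm E\max_{k\le n}\|Z_k\|^2\le4\nu^2n,\qquad\mathrm E\max_{m\le k\le n}\|Z_k/k\|^2\le4\nu^2/m.\tag{4.2}$$

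## 5. Main results

5.1. **General cancellation theorem.** We first recall the admissible functionals from [3].

**Definition 5.1.** The *resampling class* $\mathcal M_1$ consists of the continuous maps $\psi\colon C(\Delta)\to[0,\infty)$ such that

(a) $\psi(cz)=c\psi(z)$ for $c>0$;

(b) $\psi(z+c\tau)=\psi(z)$ for $c\in\mathbb R$, where $\tau(s,t):=t-s$;

(c) $\mathrm P(\psi(\delta W)>0)=1$.

We make two notational corrections to [3]. The value $0$ must be allowed, because (a) forces $\psi(0)=0$. In (5.1) below, the argument of $\psi$ must be the path $\delta W$ rather than the number $\delta W(0,1)$.

**Theorem 5.1** (Cancellation). *Suppose Assumptions 4.1 and 4.2 hold and $\psi\in\mathcal M_1$. Let $T_\psi:=\delta W(0,1)/\psi(\delta W)$.*

*(1) (Resampled limit) If $x\in\mathcal D$ and $B_n(\{x\})=o_p(\sqrt n)$, then*
$$\psi\big(\sqrt n\,F_{0,n}(x,\cdot,\cdot)\big)\xrightarrow{\mathrm d}\sigma(x)\psi(\delta W).\tag{5.1}$$

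*(2) (Primal candidate) If $\bar x\in\mathcal X$, $B_n(\{\bar x\})=o_p(\sqrt n)$, and $\sigma(\bar x)>0$, then*
$$\frac{F_{0,n}(\bar x,0,1)-f_0(\bar x)}{\psi(F_{0,n}(\bar x,\cdot,\cdot))}\xrightarrow{\mathrm d}T_\psi.\tag{5.2}$$

*(3) (Dual candidate) Let $\mathrm E[\kappa(\xi)^2]<\infty$ and $B_n(\mathcal D)=o_p(\sqrt n)$, and let $\bar y\in\mathcal Y\cap\mathcal Y_n$ almost surely for all $n$. If $L(\cdot,\bar y)$ has a well-separated minimizer $x_{\bar y}$ on $\mathcal D$ with $\sigma(x_{\bar y})>0$, then*
$$\frac{G_n(\bar y,0,1)-g(\bar y)}{\psi(G_n(\bar y,\cdot,\cdot))}\xrightarrow{\mathrm d}T_\psi.\tag{5.3}$$

*(4) (Sample optimal value) Let $\mathrm E[\kappa(\xi)^2]<\infty$ and $B_n(\mathcal X)=o_p(\sqrt n)$. If $\mathcal X$ is bounded and $\mathcal X^*=\{x^*\}$ with $\sigma(x^*)>0$, then*
$$\frac{p_n^*(0,1)-p^*}{\psi(p_n^*(\cdot,\cdot))}\xrightarrow{\mathrm d}T_\psi.\tag{5.4}$$

*Proof.* We begin with the cancellation step of [5]. Suppose random elements $Y_n$ of $C(\Delta)$ satisfy, for some constant $c$ and point $x$,
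$$\sup_\Delta\big|n(Y_n-c\tau)-S_n(x,\cdot,\cdot)\big|=o_p(\sqrt n).\tag{5.5}$$
Donsker's theorem gives $\sqrt n(Y_n-c\tau)\xrightarrow{\mathrm d}\sigma(x)\delta W$. By Definition 5.1 and the mapping theorem,
$$\big(\sqrt n(Y_n(0,1)-c),\ \sqrt n\,\psi(Y_n)\big)\xrightarrow{\mathrm d}\sigma(x)\big(\delta W(0,1),\ \psi(\delta W)\big).$$
If $\sigma(x)>0$, the ratio of the two coordinates converges to $T_\psi$. It thus suffices to verify (5.5) in each case. For Parts 1 and 2 it follows from (4.1).

For Parts 3 and 4, move the minimizer to the origin. Let $h:=L(\cdot,\bar y)-g(\bar y)$ on $\mathcal D$ in Part 3, and $h:=f_0-p^*$ on $\mathcal X$ in Part 4. Then $h\ge0=h(0)$. Fix $\rho>0$. Convexity gives $h(x)\ge(\|x\|/\rho)\,h(\rho x/\|x\|)$ for $\|x\|\ge\rho$. Since the minimizer is well separated, there is $\mu=\mu(\rho)>0$ with
$$h(x)\ge\mu\|x\|\quad\text{whenever }\|x\|\ge\rho.\tag{5.6}$$

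*Part 4.* Define the largest gain over all batches,
$$\Gamma_n:=\sup\Big\{\sum_{j\in I}\big(e_j(x)-h(x)\big):I\text{ a batch},\ x\in\mathcal X\Big\}\ge0.$$
By (4.1), the quantity $nF_{0,n}(x,s,t)-n(t-s)p^*-S_n(0,s,t)$ is within $2B_n(\mathcal X)$ of $\sum_j\lambda_j(h(x)-e_j(x))$. This sum vanishes at $x=0$. It is always at least $-\Gamma_n$, because the definition of $\lambda_j$ makes it an average of sums over batches. Taking the infimum over $x$, the error in (5.5) is at most $\Gamma_n+2B_n(\mathcal X)$.

Let $R:=\sup_{\mathcal X}\|x\|$, and let $Q_n:=\max_I(\|Z_I\|-\mu|I|)^+$, the maximum being over batches. Apply Lemma 4.1 with $a(I,x)=-|I|h(x)$, and treat $\|x\|<\rho$ and $\|x\|\ge\rho$ separately. By (5.6), (4.2), and $\|Z_I\|\le2\max_{k\le n}\|Z_k\|$,
$$\mathrm E\,\Gamma_n\le\mathrm E\sup_{I,x}\big\{\langle Z_I,x\rangle-|I|h(x)\big\}\le4\nu\rho\sqrt n+R\,\mathrm E\,Q_n.$$

Fix $\gamma>0$. By (4.2), with probability tending to one, batches longer than $\gamma n$ contribute nothing to $Q_n$. The other batches contribute to $Q_n/\sqrt n$ at most the $\gamma$-modulus of continuity of the rescaled walk. By Donsker's theorem in each coordinate, this modulus vanishes in probability as $n\to\infty$ and then $\gamma\to0$. So $Q_n/\sqrt n\to0$ in probability, and also in mean, since $\mathrm E\,Q_n^2\le16\nu^2n$. As $\rho$ is arbitrary, $\mathrm E\,\Gamma_n=o(\sqrt n)$, and (5.5) follows.

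*Part 3.* On $\mathcal D$ define
$$V_k(x):=kh(x)-\sum_{j\le k}e_j(x)+kb_k(x).$$
Up to a term that does not depend on $x$, this is $k$ times the sample-path Lagrangian. It is therefore convex, and
$$\inf V_k=k\big(G_k(\bar y)-g(\bar y)\big)-\sum_{j\le k}\varepsilon(0,\xi_j).$$
The error in (5.5) is thus at most $2\max_{k\le n}|\inf V_k|$.

Fix $m\ge1$, write $B_n:=B_n(\mathcal D)$, and put
$$R_k:=\rho+\frac{\sqrt n}{\mu k},\qquad\Gamma_n':=\max_{m\le k\le n}\ \sup_{x\in\mathcal D,\ \|x\|\le R_k}\ \sum_{j\le k}e_j(x)\ge0.$$
Lemma 4.1 with $a=0$, followed by (4.2), gives
$$\mathrm E\,\Gamma_n'\le\mathrm E\max_{m\le k\le n}R_k\|Z_k\|\le2\nu\sqrt n\Big(\rho+\frac1{\mu\sqrt m}\Big).$$

Suppose $\Gamma_n'+2B_n\le\sqrt n$ and $m\le k\le n$. If $\|x\|=R_k$, then (5.6) gives
$$V_k(x)\ge\sqrt n-\Gamma_n'-B_n\ge B_n\ge V_k(0).$$
By convexity, no point outside the ball of radius $R_k$ improves on the origin. Inside the ball, $V_k\ge-\Gamma_n'-B_n$. Hence $|\inf V_k|\le\Gamma_n'+B_n$.

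For $k<m$, the variables $\inf V_k$ do not depend on $n$, and they are finite because $\bar y\in\mathcal Y_k$. Markov's inequality now yields, for $\gamma\in(0,1)$,
$$\limsup_{n\to\infty}\mathrm P\Big(\max_{k\le n}|\inf V_k|>\gamma\sqrt n\Big)\le\frac{4\nu}\gamma\Big(\rho+\frac1{\mu\sqrt m}\Big).$$
Letting $m\to\infty$ and then $\rho\to0$ proves (5.5). □

5.2. **Unbounded feasible sets.** Boundedness in Part 4 is needed only for short batches. Say that $\psi$ *ignores short batches* if, for some $\beta\in(0,1)$, the value $\psi(z)$ depends only on the restriction of $z$ to $\Delta_\beta:=\{(s,t)\in\Delta:t-s\ge\beta\}$. An example is the overlapping-batch functional given by
$$\psi^2(z)=\int_0^{1-\beta}\big(z(s,s+\beta)-\beta z(0,1)\big)^2ds.$$

**Corollary 5.1.** *If $\psi\in\mathcal M_1$ ignores short batches, then Part 4 of Theorem 5.1 holds without the boundedness of $\mathcal X$, with $\psi$ evaluated on the restriction of $p_n^*$ to $\Delta_\beta$.*

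*Proof.* In the notation of Part 4, let $\Gamma(I):=\sup_{x\in\mathcal X}\sum_{j\in I}(e_j(x)-h(x))$ and $\ell:=\lfloor\beta n/4\rfloor$. Run the argument for Part 3 with $\mathcal X,f_0,p^*$ in place of $\mathcal D,L(\cdot,\bar y),g(\bar y)$. Sample-path dual feasibility was used there only for $k<m$, and $\Gamma(\{1,\dots,k\})\le|\inf V_k|+B_n(\mathcal X)$. Therefore
$$M_n:=\max_{\ell\le k\le n}\Gamma(\{1,\dots,k\})=o_p(\sqrt n).$$

A batch of length at least $3\ell$ can be cut at a multiple of $\ell$ into two batches of length at least $\ell$, and $\Gamma$ is subadditive under this cut. The number of possible cut points is bounded in $n$. Since the data are iid, the maximum of $\Gamma$ over the pieces that start at a given cut point is stochastically dominated by $M_n$. The same holds for the pieces that end there, by reversing the order of the data. Hence $\max_{|I|\ge3\ell}\Gamma(I)=o_p(\sqrt n)$.

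For large $n$ and $(s,t)\in\Delta_\beta$, only these batches occur in the average used in Part 4. So (5.5) holds on $\Delta_\beta$. When the error is finite there, it is continuous by Subsection 2.2. Extend it continuously to $\Delta$ with the same supremum norm. This changes neither the numerator nor the denominator of (5.4), and the cancellation step applies. □

## 6. Counterexamples

Each example satisfies all printed hypotheses of [3, Theorem 5.1], read as in Subsection 2.2 and Definition 5.1, and violates just one row of the table in Section 3.

Throughout, $q=r=1$, $\bar y=0$, $p^*=g(0)=0$, and $\mathcal Y=\mathcal Y_n=[0,\infty)$. We take $\xi=(\eta,\zeta)$ with $\eta$ standard normal and independent of $\zeta$, and write $\bar\eta_n,\bar\zeta_n$ for the sample means. In the first three examples, $\mathcal D=[-2,2]$ and $f_1(x)=|x|-1$.

Note that $T_\psi\ne0$ almost surely and $\mathrm P(T_\psi>0)=1/2$. Since $G_n(0)\le p_n^*$, both (5.3) and (5.4) fail for *every* $\psi\in\mathcal M_1$ if $\limsup_n\mathrm P(p_n^*>0)<1/2$.

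**Example 6.1** (Several minimizers). Let $\zeta$ be standard normal, $f_0=0$, and $F_{0,n}(x)=\bar\eta_n+\bar\zeta_nx$. Then $p_n^*=\bar\eta_n-|\bar\zeta_n|$, so $\mathrm P(p_n^*>0)=1/4$ for all $n$. □

**Example 6.2** (Lipschitz constant with infinite variance). Let $f_0(x)=x^2$, let $\zeta$ be symmetric stable of index $6/5$, and put
$$\varepsilon(x,\xi):=\eta+\zeta x\exp\big(-|\zeta|^{1/5}x^2\big).$$
For fixed $x$ the second term is a bounded odd function of $\zeta$, so $\varepsilon(x,\xi)$ has mean zero and finite variance. We may take $\kappa=|\zeta|$, which is integrable.

The second derivative of $\varepsilon$ in $x$ is continuous and odd in $\zeta$. It is bounded by a constant multiple of the integrable variable $|\zeta|^{11/10}$. By the uniform strong law for dominated continuous integrands on a compact set [16, Chapter 7], almost surely the function $\tilde F_n:=f_0+n^{-1}\sum_j\varepsilon(\cdot,\xi_j)$ satisfies $1\le\tilde F_n''\le3$ for all large $n$.

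Set $F_{0,n}:=\tilde F_n$ when $\tilde F_n$ is convex, and $F_{0,n}:=f_0$ otherwise. Then $b_n=0$ eventually, so Assumption 4.2 holds and $B_n(\mathcal D)$ is almost surely bounded. Evaluating at $x=-\bar\zeta_n/3$ shows that eventually
$$\sqrt n\,p_n^*\le\sqrt n\big(\bar\eta_n-\bar\zeta_n^2/6\big).$$
The right side has the law of $\eta-n^{1/6}\zeta^2/6$. Hence $\mathrm P(p_n^*>0)\to0$. □

The remaining examples use $\psi_\infty(z):=\sup_\Delta|z-z(0,1)\tau|$, which belongs to $\mathcal M_1$.

**Example 6.3** (Remainder not uniformly negligible). Let $\zeta$ be uniform on $[0,1]$, $f_0(x)=x^2$, and
$$F_{0,n}(x)=x^2+\bar\eta_n+b_n,\qquad b_n:=\mathbb I\{\zeta_n\le n^{-1/2}\}.$$
Since $\mathrm P(b_n\ne0)\to0$, Assumption 4.2 holds. For $x=\bar x=0$, the three processes in Theorem 5.1 coincide. With probability tending to one, $b_n=0$ while $b_k=1$ for some $k\in[n/2,n)$. The value of $\psi_\infty$ is then at least $1/2-o_p(1)$. So the left side of (5.1) diverges, and the ratios in (5.2)–(5.4) tend to zero in probability. □

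**Example 6.4** (Unbounded feasible set). Let $\mathcal D=\mathcal X=\mathbb R$, $f_1\equiv-1$, and $f_0(x)=x^2$. Let $\zeta$ be symmetric with $\mathrm P(|\zeta|>u)=u^{-3}$ for $u\ge1$, and let $F_{0,n}(x)=x^2+\bar\eta_n+2\bar\zeta_nx$. Then $\kappa=2|\zeta|$ is square integrable, and $p_n^*=\bar\eta_n-\bar\zeta_n^2=O_p(n^{-1/2})$. Batches of size one give
$$n\,\psi_\infty\big(p_n^*(\cdot,\cdot)\big)\ge\max_{j\le n}\big|\eta_j-\zeta_j^2-p_n^*\big|.$$
The right side is of order $n^{2/3}$ in probability, so the ratio in (5.4) tends to zero. □

## 7. Concluding remarks

Under the hypotheses of Theorem 5.1, all four limits follow from the single expansion (5.5). For minimized values, Lemma 4.1 reduces that expansion to estimates for a random walk. Slater's condition is never used. The lemma does depend on the independence of the observations, so the proof does not address the extension to stationary data mentioned in [3].
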